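\documentclass[onecolumn]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\newtheorem{assume}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]

\begin{document}

\title{Reciprocal Barrier Feedback for Spherical Unsafe Sets: Stable Deadlocks and a Design with One Pole}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The nonsmooth control Lyapunov barrier function of Lan et al.\ comes with a feedback that divides by each component of the barrier's input gradient. This feedback has poles, so the usual obstructions for locally bounded feedback do not tell us how it behaves. We determine the effect of the poles. For the single integrator in $\mathbb{R}^n$ with one spherical unsafe set, the undesired equilibria correspond one to one to the solutions of a knapsack inequality, and all of them are locally exponentially stable. Every admissible tuning produces at least $2^{\lfloor ns^2\rfloor}$ of them, where $s$ is the radius of the unsafe set divided by the distance of its centre from the origin. Trapping also occurs in fully actuated nonlinear systems, under conditions on the gains and the unsafe set. We then show that one differently placed pole per unsafe set gives safe stabilization. We assume that a continuous nominal feedback decreases the Euclidean norm, and that near each of finitely many disjoint buffer balls the inputs span a fixed plane whose orthogonal complement misses the ball. An explicit correction, switched with arbitrarily small hysteresis, then steers every safe state to the origin with the nominal decay bound. The system may be nonlinear and underactuated, and no barrier or compatibility condition is needed. The inputs can be unbounded, but they are locally in $L^p$ for all $p<2$. The same decrease of the certificate is impossible with $p=2$.
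\end{abstract}

\section{Introduction}\label{sec:intro}

A safe stabilizer must bring the state to the origin without letting it enter an unsafe set. When that set is bounded, the controller has to choose a way around it, and a continuous feedback cannot make this choice for all initial states. Navigation functions therefore have saddle points \cite{KR}, and the smooth control Lyapunov barrier functions of \cite{RJ} do not exist for such sets \cite{BK}. Locally bounded discontinuous feedback meets the same obstruction if all Filippov solutions must converge, because strong asymptotic stability yields a smooth Lyapunov function \cite{CLS}.

Controllers that combine a control Lyapunov function (CLF) with a control barrier function (CBF) can also have \emph{stable} undesired equilibria, or deadlocks. These have been characterized for quadratic programs and safety filters \cite{RAT,RA,MCDC}. Merging a given CLF and CBF into one smooth function requires a joint condition on the pair \cite{WK}. Hybrid feedback achieves global convergence for the single integrator among ellipsoids \cite{BBD}, and for linear systems that must avoid small neighbourhoods of given points \cite{BKZ}.

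Lan, van Henten, Groot Koerkamp and Sun \cite{Lan} take the maximum of a quadratic CLF and a quadratic CBF, and call it a nonsmooth control Lyapunov barrier function (NCLBF). They use Sontag's law \cite{Sontag} where the CLF is larger. Where the barrier is larger, each actuator supplies a fixed share of its decrease, however little authority that actuator has. The feedback thus contains the reciprocal of each component of the input gradient, and it is unbounded near $m$ hypersurfaces. They state that it stabilizes all initial states outside a buffer around the unsafe set, with a uniform $\mathcal{KL}$ bound.

The results cited above do not apply to a feedback with poles. This paper asks what these poles do to the closed loop, and whether poles can deliver the uniform decrease that the NCLBF is meant to certify. The contributions are the following.
\begin{itemize}
\item We find the phase portrait of the controller of \cite{Lan} for the single integrator with one unsafe ball. There is one exponentially stable deadlock for each vertex of a certain box that lies inside the buffer, and there can be $2^n-1$ of them. For generic parameters, a sign pattern at first contact with the buffer decides the limit of almost every trajectory.
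\item We prove that open sets of states are trapped in fully actuated nonlinear systems when the centre of the unsafe set is generic, the set is small, the buffer is tight and the gain is large. Trapping also occurs, for all gains, in the linear benchmark of \cite{Lan}. Hence the stabilization theorem of \cite{Lan} does not hold as stated, even for almost all initial states.
\item We give a feedback with one pole per unsafe set under which the same NCLBF decreases at least at the nominal rate from every safe state. It needs a norm-decreasing nominal feedback and two suitably placed input directions (Assumption~\ref{as:plane}). Examples show that the condition on the inputs cannot be omitted. We also show that no input with finite energy achieves this decrease from every safe state.
\end{itemize}

Several ingredients come from elsewhere. The convergence to a deadlock resembles the convergence to fairness of increase/decrease rules in congestion control \cite{CJ}, and we prove it with the max--min function used in consensus theory \cite{Moreau}. Our correction is orthogonal to the gradient of the CLF, as in gyroscopic obstacle avoidance \cite{CM}. Feedback that is singular on a hyperplane appears in nonholonomic control \cite{Astolfi}, and feedback with a repelling singular set is studied in \cite{Rifford}.

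Section~\ref{sec:problem} defines the closed loop. Section~\ref{sec:single} analyses it for one unsafe set, and Section~\ref{sec:multi} gives the new design for several unsafe sets. Section~\ref{sec:examples} contains examples and Section~\ref{sec:conclusion} concludes.

\textit{Notations:} We write $\|\cdot\|$ for the Euclidean norm, $x\cdot y=x^\top y$, and $I_n$ for the identity matrix. For $a\in\mathbb{R}^n$ and $J\subseteq\{1,\dots,n\}$, the vector $a_J$ agrees with $a$ in the entries indexed by $J$ and is zero elsewhere. Inequalities between vectors are componentwise.

\section{Problem description and preliminaries}\label{sec:problem}

Consider
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u,\qquad x\in\mathbb{R}^n,\quad u\in\mathbb{R}^m,\quad n\ge2,
\end{equation}
where $f$ and $g$ are locally Lipschitz, $f(0)=0$, and $g(x)$ has rank $m$. The unsafe set is $\mathcal O=\{\|x-a\|^2<r\}$ with $0<\sqrt r<\|a\|$. Put $z=x-a$. The NCLBF of \cite{Lan} is
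\[
V=\max(L,B),\qquad L=\|x\|^2,\qquad B=\eta_2-\eta_1\|z\|^2 .
\]
Throughout, its parameters are \emph{admissible} in the sense of \cite{Lan}:
\begin{equation}\label{eq:eta}
\eta_1r+(\|a\|+\sqrt r)^2\le\eta_2<\eta_1\|a\|^2 .
\end{equation}
This implies $\eta_1>1$ and
\[
\theta:=\frac{\eta_1\|a\|^2-\eta_2}{\eta_1-1}\in(0,\|a\|^2).
\]

Let $h=L-B$. The \emph{buffer} $\mathcal B=\{h\le0\}$ is a closed ball that contains $\mathcal O$ and excludes the origin. We call its boundary $\mathcal S$ the \emph{seam}. The outward normal
\[
\nu=\tfrac12\nabla h=x+\eta_1z
\]
has constant length on $\mathcal S$, which we denote by $R$.

Put $\xi=g^\top z$ and $b=g^\top x$. With gains $c_1,\dots,c_m,\gamma>0$, the two laws of \cite{Lan} read
\begin{align}
\kappa_1&=-\frac{z\cdot f}{\|\xi\|^2}\,\xi+\frac{\|x\|^2}{2\eta_1}\Big(\frac{c_1}{\xi_1},\dots,\frac{c_m}{\xi_m}\Big)^{\!\top},\label{eq:k1}\\
\kappa_2&=-k\,b,\qquad k=\frac{x\cdot f+\sqrt{(x\cdot f)^2+4\gamma\|b\|^4}}{\|b\|^2},\label{eq:k2}
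\end{align}
with $\kappa_2=0$ where $b=0$. The first is used where $h<0$, and it gives $\dot B=-\|x\|^2\sum_jc_j$. The second is used where $h>0$. On the seam, one of the two is selected according to the previous state. The \emph{poles} of $\kappa_1$ are the sets $\{\xi_j=0\}$. Write $F_1=f+g\kappa_1$ and $F_2=f+g\kappa_2$.

\begin{definition}\label{def:sol}
A \emph{solution} is a locally absolutely continuous curve such that, for almost every $t$,
\[
\dot x=\lambda F_1(x)+(1-\lambda)F_2(x).
\]
Here $\lambda(t)\in[0,1]$ is measurable, $\lambda=1$ when $h<0$, and $\lambda=0$ when $h>0$ or $x$ lies on a pole. The first term is omitted when $\lambda=0$. A solution is \emph{complete} if it is defined for all $t\ge0$. A \emph{deadlock} is a constant solution other than the origin.
\end{definition}

Away from the poles, these are the Filippov solutions \cite{Filippov} invoked in \cite{Lan}, and they cover either selection on the seam. A solution spends zero time on the poles in the interior of the buffer.

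\begin{lemma}\label{lem:basic}
The following hold.
\begin{enumerate}
\item[1)] Along a solution, $\nu\cdot\dot x=0$ for almost every $t$ with $x(t)\in\mathcal S$.
\item[2)] No solution leaves $\mathcal B$ through a point where $\nu\cdot F_2<0$.
\item[3)] On $\mathcal S$,
\begin{equation}\label{eq:seam}
2\eta_1\,x\cdot z=(\eta_1-1)(\|x\|^2-\theta).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The derivative of the absolutely continuous function $h(x(t))$ vanishes almost everywhere on its zero set, which gives 1). Near a point as in 2), $\dot h<0$ whenever $h>0$, so $h$ cannot become positive. For 3), substitute $\eta_1\|z\|^2=\eta_2-\|x\|^2$ in $2x\cdot z=\|x\|^2+\|z\|^2-\|a\|^2$.
\end{IEEEproof}

\section{Reciprocal feedback for a single unsafe set}\label{sec:single}

\subsection{Invariant Chambers}

In this subsection and the next, $g=I_n$. The controller commutes with reflections of the coordinates, so we may assume $a\ge0$. The poles are the hyperplanes $z_j=0$. They cut the buffer into $2^n$ \emph{chambers}
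\[
\mathcal T_J=\{x\in\mathcal B\mid z_j>0\text{ for }j\in J,\ z_j<0\text{ for }j\notin J\},\qquad J\subseteq\{1,\dots,n\}.
\]
Let $\sigma_J=\sum_{j\in J}a_j^2$. We call $J$ \emph{heavy} if it satisfies the knapsack inequality
\[
\sigma_J>\theta,
\]
and \emph{light} if $\sigma_J<\theta$. The full index set is heavy and the empty set is light. Since
\begin{equation}\label{eq:vertex}
h(a_J)=\sigma_J+\eta_1(\|a\|^2-\sigma_J)-\eta_2=(\eta_1-1)(\theta-\sigma_J),
\end{equation}
the set $J$ is heavy exactly when the vertex $a_J$ of the box $\prod_j[0,a_j]$ lies in the interior of the buffer.

Let $f^\perp=f-(x\cdot f)x/\|x\|^2$ be the nonradial part of the drift, and put $M=\max_{\mathcal B}\|f^\perp\|$. By \eqref{eq:k1} and \eqref{eq:k2},
\begin{equation}\label{eq:fields}
F_{1,j}=\frac{\|x\|^2c_j}{2\eta_1z_j}+O(1)\ \text{ on }\mathcal B,\qquad F_2=f^\perp-k_0x,
\end{equation}
where $k_0=\big((x\cdot f)^2/\|x\|^4+4\gamma\big)^{1/2}\ge2\sqrt\gamma$.

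The poles repel in the interior of the buffer. On the seam this is not automatic, because the weight $\lambda$ can tend to zero as a pole is approached. The next lemma shows that they still repel in heavy chambers.

\begin{lemma}\label{lem:trap}
Let $g=I_n$, let $J$ be heavy, and suppose that
\begin{equation}\label{eq:gain}
2\sqrt\gamma\,\min_ja_j\ge M,\qquad \sqrt\gamma\,(\eta_1-1)(\sigma_J-\theta)>RM .
\end{equation}
Then $\mathcal T_J$ is forward invariant, for all $c_1,\dots,c_n>0$.
\end{lemma}
\begin{IEEEproof}
Let $x\in\mathcal S\cap\overline{\mathcal T_J}$. Then $\|x\|^2\ge\sigma_J$, so \eqref{eq:seam} and \eqref{eq:gain} give $k_0\eta_1\,x\cdot z>RM$. Let $K$ be any set of indices on which $z$ vanishes. For $j\in K$ we have $\nu_j=x_j=a_j$. Hence $\|\nu-a_K\|\le R$ and
\[
x\cdot(\nu-a_K)=\|x\|^2-\|a_K\|^2+\eta_1\,x\cdot z\ge\eta_1\,x\cdot z .
\]
It follows that
\begin{equation}\label{eq:inward}
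(\nu-a_K)\cdot F_2\le RM-k_0\eta_1\,x\cdot z<0 .
\end{equation}

Suppose that a solution starts in $\mathcal T_J$ and has a finite first exit time $T$. By \eqref{eq:inward} with $K=\emptyset$ and Lemma~\ref{lem:basic}, the point $x(T)$ lies on a pole. Put $K=\{j\mid z_j(T)=0\}$.

Consider $j\in K$ with $j\notin J$ or $a_j=0$. Shortly before $T$, \eqref{eq:fields} gives $z_jF_{1,j}>0$ and
\[
z_jF_{2,j}=z_j(f_j^\perp-k_0a_j)-k_0z_j^2\ge-k_0z_j^2 .
\]
Here we used the first condition in \eqref{eq:gain}, which forces $M=0$ if $a_j=0$. Thus $z_j^2$ decays at most exponentially and cannot vanish at $T$. Consequently $K\subseteq J$, and $a_j>0$ for all $j\in K$.

The function $\zeta=a_K\cdot z$ is therefore positive before $T$ and zero at $T$. As $t\uparrow T$, we have $P:=a_K\cdot F_1\to+\infty$ and $\nu\cdot F_1=(1+o(1))P$. At times near $T$ with $h<0$, we get $\dot\zeta=P>0$.

If times with $h=0$ accumulate at $T$, then $x(T)\in\mathcal S$. At almost all such times, $\lambda\,\nu\cdot F_1=-(1-\lambda)\,\nu\cdot F_2$ by Lemma~\ref{lem:basic}. Hence $\lambda\to0$ and $\lambda P=-\nu\cdot F_2+o(1)$. This gives
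\[
\dot\zeta=\lambda P+(1-\lambda)\,a_K\cdot F_2=-(\nu-a_K)\cdot F_2+o(1),
\]
which is positive near $T$ by \eqref{eq:inward} at $x(T)$. So $\zeta$ increases just before $T$, a contradiction.
\end{IEEEproof}

If the drift is radial, then $M=0$ and \eqref{eq:gain} holds for every $\gamma$. If no entry of $a$ vanishes, then \eqref{eq:gain} holds for any drift once $\gamma$ is large. Raising the gains thus does not release the trajectories.

\subsection{Phase Portrait of the Integrator}

For $y\in\mathbb{R}^n$ with $y>0$, define $X^J(y)\in\mathbb{R}^n$ by
\[
X^J_j(y)=\tfrac12\Big(a_j\pm\sqrt{a_j^2+4c_jy_j}\Big),
\]
with the plus sign exactly when $j\in J$. This is the unique point that has the sign pattern of $\mathcal T_J$ and satisfies $x_jz_j=c_jy_j$ for all $j$. Let $\mathbf 1=(1,\dots,1)^\top$.

\begin{theorem}\label{thm:portrait}
Consider $\dot x=u$ with one unsafe ball and the controller \eqref{eq:k1}--\eqref{eq:k2}, for any admissible $\eta_1,\eta_2$ and any positive gains. A complete solution starts from every point of every chamber, and the following hold.
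\begin{enumerate}
\item[1)] For each heavy $J$ there is a unique $s_J>0$ with $x^J:=X^J(s_J\mathbf 1)\in\mathcal S$. The points $x^J$ are exactly the deadlocks.
\item[2)] If $J$ is heavy, then $x^J$ is locally exponentially stable, and every complete solution that meets $\mathcal T_J$ converges to $x^J$.
\item[3)] If $J$ is light, then every complete solution that meets $\mathcal T_J$ converges to the origin.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
In the buffer, a solution satisfies
\begin{equation}\label{eq:ab}
\dot x_j=-\alpha x_j+\beta\frac{c_j}{z_j},\qquad \alpha=2\sqrt\gamma\,(1-\lambda),\quad \beta=\frac{\lambda\|x\|^2}{2\eta_1}.
\end{equation}
The coefficients are nonnegative and bounded, and $\alpha+\beta\ge\epsilon_0$ for a constant $\epsilon_0>0$. Moreover,
\begin{equation}\label{eq:zsq}
\tfrac12\tfrac{d}{dt}z_j^2=-\alpha(z_j^2+a_jz_j)+\beta c_j .
\end{equation}
So, while the solution is in $\mathcal B$, a nonzero $z_j$ can reach zero only if $a_j>0$, and only from above.

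Outside $\mathcal B$ the motion is radial. Since $\mathcal B$ is convex, a solution that leaves it never returns, and converges to the origin.

\textit{Existence.} Filippov's existence theorem applies away from the poles. Suppose that a solution in $\mathcal T_J$ cannot be continued in this way beyond a finite time $T$. By \eqref{eq:zsq} it has a limit at $T$, which lies on a pole. Each vanishing coordinate has $j\in J$ and $a_j>0$. Its derivative is bounded below and hence integrable, so the solution is absolutely continuous up to $T$.

Continue it along the orbit of $F_1$ given by
\[
z_j^2=z_j(T)^2+2c_j\tau,\qquad \dot\tau=\|x\|^2/(2\eta_1),
\]
taking the negative root for the vanishing coordinates. Since $h=\|a\|^2+2a\cdot z+(1+\eta_1)\|z\|^2-\eta_2$, the value of $h$ initially drops by an amount of order $\sqrt\tau$. The continuation is therefore a solution, and it lies in a chamber with a smaller index set. This can happen at most $n$ times.

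\textit{1) Deadlocks.} A deadlock must lie on $\mathcal S$, off the poles, and have $\alpha,\beta>0$. By \eqref{eq:ab}, it satisfies $x_jz_j=sc_j$ for all $j$, with $s=\beta/\alpha$. Conversely, any such point of $\mathcal S$ with $s>0$ is a deadlock, because $\beta/\alpha$ takes every positive value as $\lambda$ ranges over $(0,1)$.

Along the curve $s\mapsto X^J(s\mathbf 1)$, all $|x_j|$ and $|z_j|$ increase strictly. Thus $h$ increases strictly from $h(a_J)$ to $+\infty$. By \eqref{eq:vertex}, the curve meets $\mathcal S$ once if $J$ is heavy, and not at all otherwise.

\textit{2) Heavy chambers.} By Lemma~\ref{lem:trap} the solution stays in $\mathcal T_J$. Summing \eqref{eq:zsq} gives
\[
\tfrac12\tfrac d{dt}\|z\|^2=-\alpha\,x\cdot z+\beta\sum_jc_j .
\]
The coefficient $\alpha$ is nonzero only on $\mathcal S$, where $x\cdot z$ has a positive lower bound by \eqref{eq:seam}. If $\int^\infty\beta\,dt$ were finite, then $\int^\infty\alpha\,dt$ would be finite too, contrary to $\alpha+\beta\ge\epsilon_0$. Hence $\int^\infty\beta\,dt=\infty$.

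For $j\notin J$,
\[
\frac d{dt}\Big(x_j\,e^{\int\alpha}\Big)=e^{\int\alpha}\,\frac{\beta c_j}{z_j}\le-\frac{\beta c_j}{\operatorname{diam}\mathcal B},
\]
so $x_j$ eventually becomes and remains negative. For $j\in J$ we have $x_j\ge z_j>0$. From some time on, therefore, all the numbers
\[
y_j=x_jz_j/c_j
\]
are positive. Then $\nu_j/z_j=x_j/z_j+\eta_1>\eta_1$, and $\dot h\ge\|x\|^2\sum_jc_j$ whenever $h<0$. The solution thus reaches $\mathcal S$ in finite time and stays on it.

Write \eqref{eq:ab} as $\dot x_j=(c_j/z_j)(\beta-\alpha y_j)$. The identity $\nu\cdot\dot x=0$ becomes
\[
\sum_j\frac{c_j\nu_j}{z_j}(\beta-\alpha y_j)=0,
\]
with positive weights. Hence $\alpha>0$, and $s=\beta/\alpha$ lies between $\min_jy_j$ and $\max_jy_j$. Furthermore,
\[
\dot y_j=\alpha\Big(1+\frac{x_j}{z_j}\Big)(s-y_j).
\]
So $\max_jy_j$ does not increase, $\min_jy_j$ does not decrease, and their difference $D$ satisfies $\dot D\le-\alpha D$ almost everywhere. Since $\alpha\ge\epsilon_0/(1+\max_jy_j)$, all $y_j$ converge exponentially to a common positive limit. As $x=X^J(y)\in\mathcal S$, this limit is $s_J$. In particular $|y_j-s_J|\le D$ throughout the sliding motion.

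Near $x^J$ both fields are bounded, and $\nu\cdot F_1>0>\nu\cdot F_2$. A solution starting at a small distance $\epsilon$ from $x^J$ reaches $\mathcal S$ in time $O(\epsilon)$, with $D=O(\epsilon)$. The preceding estimate and the smoothness of $X^J$ give local exponential stability.

\textit{3) Light chambers.} Suppose that the solution remains in $\mathcal B$ forever. If $z_j$ is negative at some time, it stays negative. Whenever $0<x_j<a_j$, \eqref{eq:ab} gives
\[
\dot x_j\le-(\alpha+\beta c_j/a_j^2)\,x_j .
\]
Thus $\limsup x_j\le0$ and $\liminf(x_j^2+\eta_1z_j^2)\ge\eta_1a_j^2$ for such an index. Every other index belongs to $J$ and satisfies $x_j^2+\eta_1z_j^2\ge a_j^2$ at all times. Summing over $j$ and using $\eta_1>1$, we get $\liminf h\ge h(a_J)>0$, a contradiction. So the solution leaves $\mathcal B$ and converges to the origin.
\end{IEEEproof}

\begin{corollary}\label{cor:count}
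In the setting of Theorem~\ref{thm:portrait}, the number of deadlocks lies between
\[
2^{\lfloor nr/\|a\|^2\rfloor}\quad\text{and}\quad 2^n-1 .
\]
The upper bound is attained if $a>0$ and $\eta_2$ is close enough to $\eta_1\|a\|^2$.

If no $\sigma_J$ equals $\theta$, then the following holds for almost every $x(0)\notin\mathcal B$. A complete solution converges to $x^J$ if the segment from $x(0)$ to the origin first meets $\mathcal B$ in a heavy chamber $\mathcal T_J$. Otherwise it converges to the origin.
\end{corollary}
\begin{IEEEproof}
The $\lfloor nr/\|a\|^2\rfloor$ smallest of the numbers $a_j^2$ have sum at most $r$. If $J$ omits only indices among these, then $\|a_J-a\|^2\le r$. By \eqref{eq:eta}, $h(a_J)\le\|a\|^2+\eta_1r-\eta_2<0$, so $J$ is heavy. The empty set is always light, and every other set is heavy when $\theta<\min_ja_j^2$.

The initial states whose first contact lies on a pole belong to finitely many cones over spheres of dimension $n-2$. They form a null set, and Theorem~\ref{thm:portrait} covers all other contacts.
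\end{IEEEproof}

For comparison, a navigation function for the same problem needs only one undesired equilibrium, and that one is a saddle \cite{KR}. The deadlocks above do not depend on ideal sliding. Near $x^J$ the closed loop is an upper semicontinuous inclusion with compact convex values. Asymptotic stability of such an inclusion persists, in the practical sense, under small state perturbations \cite[Ch.~7]{GST}.

\subsection{General Input Matrices}

Trapping does not require orthogonal or constant input directions.

\begin{proposition}\label{prop:general}
Let $m=n$, let $g$ be continuously differentiable, and suppose that no entry of $g(a)^\top a$ vanishes. There is an $\epsilon>0$, depending only on $f$, $g$ and $a$, with the following property. If
\[
\mathcal B\subseteq\{\|z\|\le\epsilon\},\qquad \eta_1\sqrt r\ge1/\epsilon,\qquad\gamma\ge1/\epsilon,
\]
then for all $c_1,\dots,c_n>0$ there is a nonempty open set of states outside $\mathcal B$ whose solutions enter $\mathcal B$ and never leave it.
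\end{proposition}
\begin{IEEEproof}
Changing the sign of a column of $g$ does not change $F_1$ or $F_2$, so assume $b(a)>0$. Below, $C$ denotes positive constants that depend only on $f,g,a$, and $C'$ denotes constants that may also depend on the design parameters. We take $\epsilon$ small and work on $\mathcal T=\mathcal B\cap\{\xi>0\}$.

There $\|\xi\|\ge\|z\|/C$ and $g^\top\nu=b+\eta_1\xi$. Hence
\[
b\cdot g^\top\nu\ge(1+\eta_1\|z\|)/C,\qquad\|\nu\|\le C(1+\eta_1\|z\|).
\]
We also have $F_2=f-kgb$ with $k\ge2\sqrt\gamma-C$, and $\|z\|\ge\sqrt r$ on $\mathcal S$. Therefore
\[
-\nu\cdot F_2\ge k/(C\epsilon)\quad\text{on }\mathcal S\cap\mathcal T,
\]
and no solution leaves $\mathcal T$ through the seam.

Let $v$ be the second term of \eqref{eq:k1}. Then $\|F_1-gv\|\le C$. Since $\xi\cdot v$ is bounded, $\nu\cdot F_1\le C\|v\|+C'$. Lemma~\ref{lem:basic} now gives, at almost every time in $\mathcal T$,
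\[
(1-\lambda)k\le\lambda\epsilon\,(C\|v\|+C').
\]
The function $\Phi=\sum_jc_j\log\xi_j$ satisfies $\|x\|^2\nabla\Phi/(2\eta_1)=(g+\Delta)v$ with $\|\Delta\|\le C\epsilon$. Thus
\[
\frac{\|x\|^2}{2\eta_1}\dot\Phi\ \ge\ \lambda\Big(\frac{\|v\|^2}{C}-C\|v\|\Big)-(1-\lambda)Ck\|v\|\ \ge\ \lambda\|v\|\Big(\frac{\|v\|}{2C}-C'\Big).
\]
When $\Phi$ is sufficiently negative, $\|v\|$ is large and $\dot\Phi\ge0$. So $\Phi$ is bounded below along each solution, the poles are never reached, and $\mathcal T$ is forward invariant.

Finally, the ray $z=\tau\,g(a)^{-\top}\mathbf 1$, $\tau>0$, meets $\mathcal S$ at a point of $\mathcal T$. Since $\nu\cdot F_2<0$ there, all nearby exterior states enter $\mathcal T$.
\end{IEEEproof}

In the tuning rule of \cite{Lan}, $\eta_2-\eta_1r$ does not depend on $\eta_1$. With that rule, the hypotheses hold whenever $\sqrt r<\epsilon$ and $\eta_1,\gamma$ are large.

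\section{Handling multiple unsafe sets with one pole each}\label{sec:multi}

The poles of \eqref{eq:k1} trap trajectories because they fence off parts of the far side of the buffer. We now use a single pole, on a hyperplane that contains both the origin and the centre.

Consider unsafe balls $\mathcal O_1,\dots,\mathcal O_N$ with centres $a^1,\dots,a^N$. Define $B_i$, $h_i$, $\nu_i$ and $\mathcal B_i$ as before, with admissible parameters $\eta_{i,1},\eta_{i,2}$. As in \cite{Lan}, the buffers are disjoint and
\[
V=\max(L,B_1,\dots,B_N)=L+\sum_i\max(-h_i,0).
\]

\begin{assume}\label{as:plane}
\begin{enumerate}
\item[1)] There are a continuous feedback $\kappa_2$ and a continuous positive definite function $\rho$ such that $F_2=f+g\kappa_2$ satisfies $x\cdot F_2(x)\le-\rho(\|x\|)$ on $\mathbb{R}^n$.
\item[2)] For each $i$ there is a two-dimensional subspace $E_i$ such that $E_i\subseteq\operatorname{im}g(x)$ on a neighbourhood of $\mathcal B_i$, and $\mathcal B_i\cap E_i^\perp=\emptyset$.
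\end{enumerate}
\end{assume}

The feedback $\kappa_2$ need not be \eqref{eq:k2}. Every fully actuated system satisfies the assumption: take $F_2=-x$ and any plane $E_i$ containing $a^i$. If $\operatorname{im}g$ is constant, then 2) says that $m\ge2$ and that the buffers miss $\ker g^\top$.

Let $d_i$ be the unit vector along the projection of $a^i$ onto $E_i$. Let $e_i\in E_i$ be a unit vector orthogonal to $d_i$. Then $a^i\cdot d_i>0$ and $a^i\cdot e_i=0$. The centre of $\mathcal B_i$ is a positive multiple of $a^i$, so 2) implies that $d_i\cdot x>0$ on $\mathcal B_i$. Define
\begin{equation}\label{eq:new}
\Gamma_i(x)=\frac{d_i\cdot x}{e_i\cdot x}\,e_i-d_i,\qquad
\kappa_{i,1}=\kappa_2+\omega_i\,(g^\top g)^{-1}g^\top\Gamma_i .
\end{equation}
The field $\Gamma_i$ is a rotation in the plane $E_i$ whose angular speed has a simple pole on $\{e_i\cdot x=0\}$.

Fix $\delta\ge0$ so small that the balls $\{h_i\le\delta\}$ are disjoint, and that $d_i\cdot x>0$ and $E_i\subseteq\operatorname{im}g(x)$ on the $i$th ball. Choose the constant $\omega_i>0$ so that
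\begin{equation}\label{eq:omega}
\nu_i\cdot F_2+\omega_i\eta_{i,1}\,a^i\cdot d_i>0\quad\text{on }\{h_i\le\delta\}.
\end{equation}
The closed loop is
\begin{equation}\label{eq:newloop}
\dot x=F_2(x)+\sum_i\lambda_i\omega_i\Gamma_i(x),\qquad\lambda_i\in[0,1],
\end{equation}
where, almost everywhere, $\lambda_i=1$ if $h_i<0$, and $\lambda_i=0$ if $h_i>\delta$ or $e_i\cdot x=0$. For $\delta=0$ this is Definition~\ref{def:sol}. For $\delta>0$ it includes the \emph{hysteresis rule}, which selects $\kappa_{i,1}$ when $h_i\le0$ and returns to $\kappa_2$ when $h_i=\delta$.

\begin{theorem}\label{thm:onepole}
Let Assumption~\ref{as:plane} and \eqref{eq:omega} hold, and let $x(0)\notin\bigcup_i\mathcal O_i$.
\begin{enumerate}
\item[1)] Every solution of \eqref{eq:newloop} avoids $\bigcup_i\mathcal O_i$ and satisfies, almost everywhere,
\begin{equation}\label{eq:decay}
\dot V\le\dot L=2\,x\cdot F_2(x)\le-2\rho(\|x\|).
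\end{equation}
Hence $\|x(t)\|$ obeys a $\mathcal{KL}$ bound that depends only on $\rho$. If $\rho(s)=\rho_0s^2$, then $\|x(t)\|\le e^{-\rho_0t}\|x(0)\|$.
\item[2)] If $\delta>0$, the hysteresis rule generates a complete solution with finitely many switches. Its input is locally in $L^p$ for every $p<2$.
\item[3)] If $\delta=0$ and $F_2(x)$ is a negative multiple of $x$ for each $x\ne0$, a complete solution also exists. No memory is needed in this case.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
\textit{1) Decrease and safety.} Off the pole, $x\cdot\Gamma_i=0$ and $a^i\cdot\Gamma_i=-a^i\cdot d_i$. Therefore
\begin{equation}\label{eq:ident}
\nu_i\cdot\Gamma_i=\eta_{i,1}\,a^i\cdot d_i .
\end{equation}
The first identity gives the formula for $\dot L$. By \eqref{eq:ident} and \eqref{eq:omega}, $\dot h_i>0$ whenever $\lambda_i=1$. So $\max(-h_i,0)$ does not increase, which proves \eqref{eq:decay}. The bounds on $\|x(t)\|$ follow by comparison.

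If $x(t_1)\in\mathcal O_i$, then $h_i<0$ at $t_1$, and hence on $[0,t_1]$. Thus $B_i=L-h_i$ decreases on this interval, so $\|x-a^i\|$ increases. This would give $x(0)\in\mathcal O_i$.

\textit{2) Hysteresis.} Consider a phase with $\lambda_i=1$ that starts at time $t_0$, and drop the index $i$. Write $x=x'+we$ with $w=e\cdot x$, and put $W=w^2/2$. The equation of motion becomes
\begin{equation}\label{eq:regular}
\dot W=w\,e\cdot F_2+\omega\,d\cdot x,\qquad \dot x'=F_2-(e\cdot F_2)e-\omega d .
\end{equation}
Substitute $w=\pm\sqrt{2\max(W,0)}$, using the sign of $w(t_0)$, or either sign if $w(t_0)=0$. The right-hand side is then continuous in $(W,x')$, so Peano's theorem gives a solution.

On $\{h\le\delta\}$ the function $d\cdot x$ has a positive lower bound. Hence there are constants $c,W_0>0$ such that $\dot W\ge c$ whenever $W\le W_0$. It follows that $W(t)\ge\min(c(t-t_0),W_0)$. The curve is therefore off the pole for $t>t_0$, and
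\[
\|\dot x(t)\|+\|u(t)\|\le C\big(1+(t-t_0)^{-1/2}\big).
\]
So it is absolutely continuous, it solves \eqref{eq:newloop}, and its input is in $L^p$ for $p<2$. By \eqref{eq:omega}, it reaches $h=\delta$ in finite time.

The phases under $\kappa_2$ also exist by Peano's theorem, and they are bounded by \eqref{eq:decay}. By \eqref{eq:ident}, $\dot h_i$ is bounded in mode $i$. Each full phase in that mode therefore lasts at least a fixed positive time. By 1), the state enters in finite time a ball about the origin that misses all the sets $\{h_i\le\delta\}$, and it stays there. Thus there are finitely many switches.

\textit{3) No memory.} From the interior of a buffer, follow \eqref{eq:regular} to the seam. Outside the buffers, follow $F_2$. At a point of a seam with $x\cdot\nu\le0$, the radial motion leaves that buffer at once.

At a point of a seam with $x\cdot\nu>0$, take
\[
\lambda=-\frac{\nu\cdot F_2}{\omega\eta_1\,a\cdot d}\in(0,1).
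\]
This weight is continuous in $x$, and it keeps $h$ constant by \eqref{eq:ident}. The motion is given by \eqref{eq:regular} with $\lambda\omega$ in place of $\omega$. If $W$ starts at zero, it grows linearly at first. Afterwards $\dot W\ge-CW$, because $F_2$ is radial, so the pole is not reached again.

This sliding motion continues until $x\cdot\nu=0$. By \eqref{eq:seam}, $x\cdot\nu=\|x\|^2+\eta_1\,x\cdot z$ is an increasing function of $\|x\|$ on the seam. Since $\|x\|$ decreases, each buffer contributes at most one sliding phase. Concatenating finitely many phases gives a complete solution.
\end{IEEEproof}

The theorem does not require $B_i$ to be a CBF. Near a point where $g^\top\nabla B_i$ vanishes, the pole makes up for the loss of authority, and \eqref{eq:ident} stays constant. The price is an unbounded input. The next result shows that this price cannot be avoided if $V$ is to decrease as in \eqref{eq:decay}.

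\begin{proposition}\label{prop:L2}
Let $x^*$ be the point of a buffer farthest from the origin. No trajectory of \eqref{eq:sys} with $x(0)=x^*$ and a locally square integrable input satisfies $V(x(t))\le V(x^*)-ct$ for some $c>0$ and all small $t\ge0$.
\end{proposition}
\begin{IEEEproof}
We have $x^*=\tau a$ with $\tau>1$, so $\nabla L(x^*)$ and $\nabla B(x^*)$ point in opposite directions. Some convex combination $\Lambda$ of $L$ and $B$ therefore has $\nabla\Lambda(x^*)=0$ and $\Lambda(x^*)=V(x^*)$. It follows that $V\ge\Lambda\ge V(x^*)-C\|x-x^*\|^2$. The stated decrease would give
\[
ct\le C\|x(t)-x^*\|^2\le Ct\int_0^t\|\dot x\|^2\,ds .
\]
This fails for small $t$ if $\dot x$ is square integrable.
\end{IEEEproof}

\section{Illustrative examples}\label{sec:examples}

\subsection{The Linear Benchmark}

The first example of \cite{Lan} is $\dot x=-x+u$ in the plane, with $a=(2,2)$, $r=2$, $\eta_1=9$ and $\eta_2=36.9$. Here $\theta=4.3875$, so $\{1,2\}$ is the only heavy set. The drift is radial. By Lemma~\ref{lem:trap}, the set
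\[
\mathcal B\cap\{x_1>2,\ x_2>2\}
\]
is forward invariant under \eqref{eq:k1}--\eqref{eq:k2}, for all gains.

The initial states $(5,5)$, $(4,4)$ and $(3.5,3.5)$ move radially into this set. So does $(3,5)$, because its ray passes through $(2,10/3)$, where $h<0$. Thus four of the five initial states in the main comparison of \cite{Lan} never reach the origin. The simulations there report convergence. We have not seen their implementation, and our statement concerns the feedback as printed.

Now keep $\kappa_2$ with the gain $\gamma=0.1$ of \cite{Lan}, so that $F_2=-\sqrt{1.4}\,x$. With $\omega=5/\sqrt2$, the law \eqref{eq:new} is
\[
\kappa_{1,1}(x)=\kappa_2(x)+\frac5{x_1-x_2}\begin{bmatrix}x_2\\-x_1\end{bmatrix}.
\]
On $\mathcal B$ we have $\|x\|<4.27$ and $\|\nu\|<17.24$. Hence $|\nu\cdot F_2|<88<90=\omega\eta_1\|a\|$, and \eqref{eq:omega} holds with $\delta=0$. By Theorem~\ref{thm:onepole}, a complete solution starts from every safe state. All such solutions remain safe and satisfy
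\[
\|x(t)\|=e^{-\sqrt{1.4}\,t}\,\|x(0)\|,
\]
exactly as they would without the unsafe set.

\subsection{Nonlinear Systems That No Controller Can Safely Stabilize}

The next two systems satisfy part 1) of Assumption~\ref{as:plane}, and each violates one requirement of part 2). They also satisfy the standing assumption of \cite{Lan}. This asks that $x\cdot f\le0$ where $g^\top x=0$, and that $z\cdot f\ge0$ where $g^\top z=0$. It also asks for zero-state detectability, which we read in the usual way as a condition on unforced motions. In both examples, the unforced motions with $g^\top x\equiv0$ converge to the origin, and there are none with $g^\top z\equiv0$.

\textit{1) The buffer meets $\ker g^\top$.} Let $x=(y,v)\in\mathbb{R}\times\mathbb{R}^m$ with $m\ge2$, and
\[
\dot y=-y+(2y-4)\|v\|^2,\qquad\dot v=-v+u .
\]
Take $a=(4,v_0)$ with $\|v_0\|=1$, and $r=9$. The feedback $\kappa_2=-y(2y-4)v$ gives $x\cdot F_2=-\|x\|^2$. Where $v=v_0$, we have $z\cdot f=(y-4)^2\ge0$.

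A safe state with $y=4$ has $\|v\|\ge2$, and hence $\dot y\ge12$. No safe trajectory that starts in $\{y>4\}$ can approach the origin.

\textit{2) There is only one input.} Let $x=(y,v)\in\mathbb{R}^2$ and
\[
\dot y=y\big(1-4(v-2)^2\big),\qquad\dot v=-v+u .
\]
Take $a=(0,2)$ and $r=1$. Every admissible buffer misses $\ker g^\top=\{v=0\}$. The feedback $\kappa_2=-y^2(16-4v)$ gives $x\cdot F_2=-15y^2-v^2$. Where $v=2$, we have $z\cdot f=y^2\ge0$.

A safe state with $|y|<1/2$ has $(v-2)^2>3/4$. Along a safe trajectory from such a state, $|y|$ therefore cannot grow and $v$ cannot cross the value $2$. No safe trajectory that starts with $|y|<1/2$ and $v>2$ can approach the origin.

\section{Conclusions}\label{sec:conclusion}

The effect of a reciprocal barrier feedback depends on where its poles lie. With one pole per actuator, the single integrator has an exponentially stable deadlock for every solution of a knapsack inequality. Trapping persists in fully actuated nonlinear systems under the conditions of Section~\ref{sec:single}. With one pole through the origin and the centre of each unsafe ball, the same NCLBF decreases at least at the nominal rate from every safe state, provided Assumption~\ref{as:plane} holds.

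The second design needs unbounded inputs, as does any design with this decrease. We make no claim about its behaviour under saturation or under measurement noise near the pole. Its extension to input distributions that contain no fixed plane remains open.

\end{document}
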